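# Near-optimal variable selection for arbitrary partition rules in polynomial time under well-conditioned dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find a few variables that reproduce a given cluster or classification rule. The rule is arbitrary and can be evaluated at any point. The distribution of the variables is known, in the sense that it can be simulated. Suppose that it has inflation factor $C$, a nonparametric counterpart of the condition number, and that its Gibbs sampler has polynomial relaxation time. Then a randomized forward algorithm finds, in polynomial time, $O(Cd/\gamma^2)$ variables whose loss is at most $1+\gamma$ times that of the best $d$ variables, plus any prescribed $\epsilon>0$. We prove dimension-free bounds on $C$ for well-conditioned normal and log-concave distributions and for high-temperature Ising models. Variants of the algorithm handle the strong collinearity of some mixture and factor models, and of Markov chains. Without assumptions on the dependence, exponentially many evaluations can be necessary.

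## 1. Introduction

A cluster method or a classifier divides $\mathbb R^p$ into groups, and its user often wants to know which variables account for the division. Fraiman, Justel and Svarc (2006) turned this into an optimization problem. They "blind" the variables outside a subset, replacing them by means or conditional means, and look for the $d$ variables that keep most observations in their groups. Their consistency theorems concern the exact optimizer, which calls for a search over $\binom pd$ subsets. For large $p$ they propose a forward–backward heuristic, and they close by asking for further research on the computation.

There are two obstacles. The first is interaction. If the rule is the sign of a product of $d$ independent symmetric variables, no proper subset of them is informative, and a greedy search has nothing to follow. The second is dependence, which lets other variables take the credit that belongs to the best subset.

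Each obstacle has been treated in the absence of the other. For linear models, greedy methods compete with the best subset at a price governed by the conditioning of the design (Natarajan, 1995; Shalev-Shwartz, Srebro and Zhang, 2010; Das and Kempe, 2011). For unrestricted designs the problem is hard (Foster, Karloff and Thaler, 2015). For arbitrary functions of independent uniform bits, the problem is studied as tolerant junta testing (Blais et al., 2018; De, Mossel and Neeman, 2019).

The closest work is that of Iyer, Tal and Whitmeyer (2021). They sample bits according to their normalized influences, and compete with the best $d$ bits up to an error $\epsilon$ using $O(d/\epsilon^2)$ of them. We borrow this sampling strategy. Its analysis rests on the orthogonal Fourier decomposition, which dependence destroys.

Two other lines of work have different aims. Koehler et al. (2024) extend structural theorems on influences to Markov random fields of bounded degree. Cohen et al. (2015) select features that preserve the $k$-means cost, without comparison to the best subset of a given size.

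In this paper we treat both obstacles together. We score each variable by the amount of variance of the rule that a Gibbs sampler dissipates through that variable. The main new step is an inequality showing that every useful subset receives a definite share of the total score. The share depends neither on the size of the subset, nor on the dimension, nor on the rule. To our knowledge, this gives the first polynomial-time guarantee of this kind for arbitrary rules and dependent variables, even in the normal case.

Section 2 states the main result and gives distributions to which it applies. Section 3 considers strong multicollinearity, including a case where the task is impossible. Section 4 describes the algorithm, and Section 5 collects some remarks. All proofs are in the Appendix.

## 2. Selecting among well-conditioned variables

Let $X=(X_1,\dots,X_p)$ have distribution $P$, and let $f:\mathbb R^p\to\{1,\dots,K\}$ be any measurable rule. If $f$ was fitted to data, we regard it as fixed. Let $F(x)\in\mathbb R^K$ be the indicator vector of the group $f(x)$.

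For $I\subset\{1,\dots,p\}$ write $X_I=(X_i)_{i\in I}$ and $E_Iu=E(u\mid X_I)$. Put
$$Q_ju=u-E(u\mid X_i,\ i\ne j).$$
Both $E_I$ and $Q_j$ are orthogonal projections in $L^2(P)$, whose norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. They act on vector functions coordinate by coordinate.

### 2.1 Objective functions

Let $X^I$ be obtained from $X$ by keeping $X_I$ and drawing the other variables afresh from their conditional distribution given $X_I$. The *loss* of $I$ is the probability that this blinding changes the allocation:
$$\ell(I)=P\big(f(X^I)\neq f(X)\big)=\|F-E_IF\|^2 .$$
We also consider the error of the best rule that sees only $X_I$,
$$\ell^*(I)=\min_\psi P\big(\psi(X_I)\ne f(X)\big)=1-E\max_k(E_IF)_k .$$
Both decrease as $I$ grows, and $\ell^*\le\ell\le2\ell^*$. Their minima over subsets of size $d$ are denoted by $\ell_d$ and $\ell^*_d$.

The conditional mean criterion of Fraiman, Justel and Svarc is
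$$h(I)=P\big(f(E_IX)=f(X)\big).$$
Since $f(E_IX)$ sees only $X_I$, we have $1-h(I)\geq\ell^*(I)$.

### 2.2 Near-optimality. Assumptions and main result

The leave-one-out importance of variable $j$ for a function $u$ is $\|Q_ju\|^2$. Let
$$\mathcal D_I(u)=\sum_{j\notin I}\|Q_ju\|^2 .$$

*Assumption 1.* There are $C,\tau\ge1$ such that, for all $I\subset A\subset\{1,\dots,p\}$ and all $u\in L^2(P)$,

a) $\mathcal D_I(E_Au)\le C\,\mathcal D_I(u)$;

b) $\|u-E_Iu\|^2\le\tau\,\mathcal D_I(u)$.

Part a) says that averaging out some variables inflates the total importance by at most $C$. We call $C$ the *inflation factor*. Part b) bounds the relaxation time of the Gibbs sampler, and it affects only the running time.

*Assumption 2.* At unit cost we can evaluate $f$, draw from $P$, and draw one variable from its conditional distribution given the others.

The algorithm returns an ordering of the variables. Let $I_m$ consist of the first $m$ of them, with $I_m=I_p$ for $m>p$.

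**Theorem 1 (Near-optimality).** *Let Assumptions 1 and 2 hold, and let $\gamma,\epsilon,\delta\in(0,1]$. For every measurable rule $f$, with probability at least $1-\delta$, the algorithm of Section 4 satisfies, simultaneously for all $1\le d\le p$,*
$$\ell(I_m)\le(1+\gamma)\ell_d+\epsilon\qquad\text{if } m\ge 16\,C\gamma^{-2}\big(2d+\log(2/\delta)\big),\tag{1}$$
$$\ell^*(I_m)\le(1+\gamma)\ell^*_d+\epsilon\qquad\text{if } m\ge 4096\,C\gamma^{-4}\big(2d+\log(2/\delta)\big).\tag{2}$$
*Its expected running time is polynomial in $p$, $\tau$, $1/\epsilon$ and $\log(2/\delta)$.*

The number of variables involves neither $p$ nor $K$, and the running time involves neither $d$ nor $K$. No regularity of the partition is required.

### 2.3 Distributions that satisfy the assumption

For a nonsingular normal distribution, we rescale the variables so that the inverse covariance matrix has unit diagonal. By its *condition number* we mean the ratio of the extreme eigenvalues of that matrix.

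**Theorem 2 (Inflation factors).** *Assumption 1 holds in the following cases.*

1. *The variables are independent, with arbitrary distributions. Then $C=\tau=1$.*
2. *$P$ is normal with condition number $\kappa$. Then $C=3\kappa$ and $\tau=\kappa$.*
3. *$P$ has density $e^{-V}$, with $V$ smooth and all eigenvalues of $\nabla^2V$ in $[\alpha,\beta]$, $\alpha>0$. Then $C=3\kappa^2$ and $\tau=\kappa$, where $\kappa=\beta/\alpha$.*
4. *$P(x)\propto\exp(\frac12x'Jx+\zeta'x)$ on $\{-1,1\}^p$, with $J$ symmetric, of zero diagonal, and $\omega=\lambda_{\max}(J)-\lambda_{\min}(J)<1$. Then $\tau=1/(1-\omega)$ and $C=289\tau^2$.*

Assumption 1 and the losses $\ell,\ell^*$ are unchanged by one-to-one transformations of single variables. Case 2 therefore covers normal copulas with continuous marginals.

For convex groups, such as those of $k$-means or linear discrimination, we obtain a guarantee for the original criterion.

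**Corollary 1.** *Suppose that $P$ is as in case 2 or 3, that Assumption 2 holds, and that each $f^{-1}(k)$ is convex. With probability at least $1-\delta$, for all $d$ and all $m$ as in (2) with $\gamma=1/10$,*
$$1-h(I_m)\le3\Big(1-\max_{\#S=d}h(S)\Big)+3\epsilon .$$

## 3. Allowing strong collinearity

The inflation factor can be very large when the data have well-separated clusters, strong common factors, or closely spaced measurements along a curve. Two variants of the algorithm address such data.

### 3.1 Mixtures and factor models

*Assumption 3.* There is a latent variable $Z$, with finite mutual information $\Lambda$ between $Z$ and $X$, for which one of the following holds.

a) The variables are independent given $Z$. We then put $C=\tau=1$.

b) $X=Z+W$, where $W$ is independent of $Z$ and normal with condition number $\kappa$. We then put $C=3\kappa$ and $\tau=\kappa$.

Moreover, at unit cost we can evaluate $f$, draw $(Z,X)$, draw $X_j$ given $Z$ and the other variables, and draw $Z$ given any $X_I$. We can also compute the Hellinger distance between the conditional laws of $X_j$ given $(x_I,z)$ and given $(x_I,z')$.

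These operations are explicit for normal factor models, and for finite normal mixtures with diagonal or common covariance matrices.

**Theorem 3 (Latent structure).** *Let Assumption 3 hold and let $\epsilon,\delta\in(0,1]$. For every measurable rule $f$, with probability at least $1-\delta$, the first variant in Section 4 satisfies, for all $d$,*
$$\ell(I_m)\le\ell_d+\epsilon\qquad\text{if }m\ge256\,C\epsilon^{-2}\big(d(1+\Lambda)+\log(2/\delta)\big).$$
*Its expected running time is polynomial in $p$, $C$, $1/\epsilon$ and $\log(2/\delta)$.*

The loss here is still that of Section 2.1, so $Z$ is not observed. For a mixture of $M$ components we have $\Lambda\le\log M$, whatever their weights and separation. In case b), if $Z$ lies in a subspace of dimension $r$, the Gaussian channel bound gives $\Lambda\le\frac r2\log(1+\kappa E|Z|^2)$, with $W$ scaled as in Section 2.3.

### 3.2 Variables observed along time

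We say that $P$ has *depth* $D$ if it can be generated as $X_j=\Phi_j(X_{\mathrm{pa}(j)},U_j)$, with independent uniform $U_j$, along a directed acyclic graph in which each vertex has at most $D$ ancestors, itself included.

Every Markov chain $X_1,\dots,X_p$ has depth $\lfloor\log_2p\rfloor+1$. Indeed, generate the middle variable first. Then treat the two halves recursively, given the values already generated at their ends.

**Corollary 2.** *Suppose that $P$ has depth $D$, and that $f$ and the $\Phi_j$ can be evaluated at unit cost. Then the second variant in Section 4 satisfies the conclusions of Theorem 1, with $C=\tau=1$ and with $dD$ in place of $d$ in the bounds on $m$.*

Thus $O(d\log p)$ time points of a Markov chain compete with the best $d$, however strong the serial dependence. This corollary is a reduction to the independent case.

### 3.3 A case where selection is impossible

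For linear models it is enough that small sets of variables be well conditioned (Das and Kempe, 2011). For general rules, even their exact independence is not enough.

**Theorem 4 (Lower bound).** *Let $1\le d<k<p$ and $1\le n\le\frac12(p/k)^{d/2}$. There is a distribution $P$, under which any $k$ variables are independent, with the following property. Consider any randomized algorithm that knows $P$, evaluates $f$ at most $n$ times, and returns a set $I$ with $\#I\le k-d$. Then for some two-group rule $f$ with $\ell_d=0$, the output has $\ell^*(I)\ge0.49$ with probability at least $2/3$.*

## 4. A randomized forward algorithm

Suppose that the variables in $I$ have been selected, and let $N=\sum_{j\notin I}Q_j$. Then $e^{-tN}$ is the transition operator of the Gibbs sampler that holds $X_I$ fixed and redraws each other variable at rate one. Define the *score* of $j\notin I$ by
$$s_j=2\int_0^\infty\|Q_je^{-tN}F\|^2\,dt .$$
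For independent variables and $I=\emptyset$, these are the Shapley effects of Owen (2014). For uniform bits they are the normalized influences mentioned in the Introduction. The following lemma is what makes them useful under dependence.

**Lemma 1.** *Under Assumption 1, $\sum_{j\notin I}s_j=\ell(I)$, and every subset $S$ satisfies*
$$\big(\ell(I)-\ell(I\cup S)\big)^2\le C\,\ell(I)\sum_{j\in S\setminus I}s_j .$$

So a subset that would remove a fraction $\rho$ of the current loss holds at least a fraction $\rho^2/C$ of the total score.

Put
$$\eta=\frac{\epsilon}{2p},\qquad L=\frac\tau2\log\frac2\eta,\qquad n=\Big\lceil\frac{32L^2}{\eta^2}\log\frac{8p^2}\delta\Big\rceil .$$
Start from $I=\emptyset$, and repeat the next two parts until all variables are ordered.

**Part 1.** For each $j\notin I$, let $\hat s_j$ be the average of $n$ independent replications of the following experiment. Draw $t$ uniformly in $[0,L]$ and $X$ from $P$. Obtain $X'$ by redrawing coordinate $j$ of $X$ given the others. Run four independent Gibbs samplers for time $t$, two from $X$ and two from $X'$, and call their endpoints $Y_1,Y_2$ and $Y_1',Y_2'$. Record
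$$L\,\big(F(Y_1)-F(Y_1')\big)\cdot\big(F(Y_2)-F(Y_2')\big).$$

**Part 2.** Draw $j\notin I$ with probability proportional to $\max(\hat s_j,0)+\eta$, and add it to $I$.

*First variant.* Treat $Z$ as a variable that is always held fixed, and use $\epsilon/2$ in place of $\epsilon$. Let $H^2$ be the squared Hellinger distance, that is, one minus the affinity. Let $Z'$ be a conditionally independent copy of $Z$ given $X_I$, and put
$$\Delta_j=E\,H^2\big(\mathcal L(X_j\mid X_I,Z),\ \mathcal L(X_j\mid X_I,Z')\big).$$
Here the second law is the same conditional kernel evaluated at $Z'$. In each round, estimate every $\Delta_j$ by simulation to within $\epsilon^2/(256Cp)$, with failure probability at most $\delta/(4p^2)$. Add both the variable drawn in Part 2 and the one with the largest estimate.

*Second variant.* Apply the algorithm to $f(X)$ regarded as a function of the independent variables $U_1,\dots,U_p$. When $j$ is drawn, add instead an unselected ancestor of $j$, possibly $j$ itself, all of whose parents are already selected.

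## 5. Final Remarks

In practice $P$ has to be fitted. The loss $\ell(I)$ is the minimum of $E|F-\psi(X_I)|^2$ over functions $\psi$ with values in the simplex, and the integrand lies in $[0,2]$. Suppose the algorithm is run on a model that satisfies the assumptions and is at total variation distance $\nu$ from the true distribution. Then (1) holds for the true losses with $\epsilon+6\nu$ in place of $\epsilon$.

The guarantees allow more than $d$ variables, and we do not claim that the dependence on $C$ or $\gamma$ is optimal. For uniform bits, Iyer, Tal and Whitmeyer (2021) have a better dependence on the accuracy than (2). The polynomial running time has not been optimized, and no numerical study is reported.

## Appendix

*Proof of Lemma 1*

Write $\mathcal D=\mathcal D_I$, so that $\mathcal D(u)=\langle Nu,u\rangle$, and let $u_t=e^{-tN}(F-E_IF)$. For $j\notin I$ we have $Q_jE_I=E_IQ_j=0$. Hence $Q_je^{-tN}F=Q_ju_t$ and $E_Iu_t=0$. By Assumption 1b,
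$$\frac d{dt}\|u_t\|^2=-2\mathcal D(u_t)\le-\frac2\tau\|u_t\|^2 .$$
It follows that, for all $T\ge0$,
$$2\int_T^\infty\mathcal D(u_t)\,dt=\|u_T\|^2\le e^{-2T/\tau}\ell(I).\tag{3}$$
The case $T=0$ gives $\sum_js_j=\ell(I)$.

Put $\Pi=E_{I\cup S}$, $g=\Pi u_0$ and $\sigma=\sum_{j\in S\setminus I}s_j$. By orthogonality,
$$v:=\ell(I)-\ell(I\cup S)=\|g\|^2=\langle u_0,g\rangle .$$
We let $g$ evolve under a second semigroup, which stays inside the range of $\Pi$ and runs at a speed $r>0$ to be chosen:
$$g_t=e^{-rt\,\Pi N\Pi}g .$$
Since $\Pi g_t=g_t$, we have $\frac d{dt}\|g_t\|^2=-2r\mathcal D(g_t)$. Therefore
$$\int_0^\infty\mathcal D(g_t)\,dt\le\frac v{2r}.$$
Also $\langle u_t,g_t\rangle\to0$ by (3). Integrating the derivative of this inner product gives
$$v=\int_0^\infty\langle Nu_t,g_t\rangle\,dt+r\int_0^\infty\langle N\Pi u_t,g_t\rangle\,dt .$$

As $g_t$ depends only on $X_{I\cup S}$, we have $Q_jg_t=0$ for $j\notin I\cup S$. The first integrand is thus $\sum_{j\in S\setminus I}\langle Q_ju_t,Q_jg_t\rangle$. By the Cauchy–Schwarz inequality, the first integral is at most $\sqrt{\sigma/2}\,\sqrt{v/(2r)}$.

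By Assumption 1a and (3), $\int_0^\infty\mathcal D(\Pi u_t)\,dt\le C\ell(I)/2$. So the second integral is at most $\sqrt{C\ell(I)/2}\,\sqrt{v/(2r)}$. Together,
$$\sqrt v\le\tfrac12\Big(\sqrt{\sigma/r}+\sqrt{rC\ell(I)}\Big).$$
The infimum of the right side over $r>0$ is $(C\sigma\ell(I))^{1/4}$, which proves the lemma. ∎

*Proof of Theorem 1*

**Estimation.** In Part 1, $X$ and $X'$ are conditionally independent and identically distributed given the coordinates other than $j$. Given $t$, the recorded value therefore has mean
$$L\,E\big|e^{-tN}F(X)-e^{-tN}F(X')\big|^2=2L\,\|Q_je^{-tN}F\|^2 .$$
By (3), its unconditional mean is within $\eta/2$ of $s_j$. The value lies in $[-2L,2L]$, so Hoeffding's inequality gives
$$P(|\hat s_j-s_j|>\eta)\le2e^{-n\eta^2/(32L^2)}\le\delta/(4p^2).$$

There are at most $p^2$ estimates. We may thus analyze an ideal algorithm in which any estimate with error above $\eta$ is replaced by the true score. It coincides with the actual algorithm except with probability $\delta/4$. Each sampler makes at most $pL$ updates on average, which gives the running time.

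**Counting steps.** In the ideal algorithm the weight of $j$ is at least $s_j$, and the total weight is at most $\ell(I)+\epsilon$. Fix $\rho\in(0,1]$ and $S$ with $\#S\le d$. Call a step *deficient* if its current set $I$ satisfies
$$\ell(I)\ge\epsilon\qquad\text{and}\qquad\ell(I)-\ell(I\cup S)\ge\rho\,\ell(I).$$
By Lemma 1, a deficient step adds a new element of $S$ with conditional probability at least $\theta=\rho^2/(2C)$.

Let $R_m$ count the deficient steps among the first $m$. Since $1-\theta(1-e^{-1})\le e^{-\theta/2}$, the process
$$\exp\{\theta R_m/2-\#(I_m\cap S)\}$$
is a supermartingale. Hence $Ee^{\theta R_p/2}\le e^d$, and Markov's inequality gives
$$P\Big(R_p\ge4C\rho^{-2}\big(2d+\log(2/\delta)\big)\Big)\le\frac\delta2e^{-d}.\tag{4}$$

**Proof of (1).** Let $S$ attain $\ell_d$. If $I$ violates the inequality in (1), then
$$\ell(I)-\ell(I\cup S)\ge\ell(I)-\ell_d\ge\gamma\,\ell(I)/2 ,$$
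so the step from $I$ is deficient with $\rho=\gamma/2$. If $I_m$ violates the inequality, so do all earlier sets, and $R_p\ge m$. By (4), statement (1) fails for this $d$ with probability at most $\frac\delta2e^{-d}$.

**Proof of (2).** Let $S$ attain $\ell^*_d$. Put $q=E_IF$, $q'=E_{I\cup S}F$ and $v=\|q'-q\|^2=\ell(I)-\ell(I\cup S)$. Let $a$ and $a'$ be the first indices of the largest coordinates of $q$ and $q'$. As $q_a\ge q_{a'}$,
$$\ell^*(I)-\ell^*(I\cup S)=E(q'_{a'}-q'_a)\le\sqrt2\,E\big(|q'-q|\,1_{\{a\ne a'\}}\big)\le\sqrt{2v\,P(a\ne a')} .$$
When $a\neq a'$ we have $q_a'\le1/2$. Hence $P(a\ne a')\le2E(1-q'_a)=2\ell^*(I)$.

If $I$ violates the inequality in (2), the left side above is at least $\gamma\ell^*(I)/2$. Then
$$v\ge\gamma^2\ell^*(I)/16\ge\gamma^2\ell(I)/32,$$
and $\ell(I)\ge\ell^*(I)\ge\epsilon$. So the step is deficient with $\rho=\gamma^2/32$, and (4) applies as before.

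The total failure probability is at most $\delta/4+\delta\sum_{d\ge1}e^{-d}<\delta$. ∎

*Proof of Theorem 2*

**Case 1.** The contraction $E_A$ commutes with every $Q_j$, which gives a). Part b) is the Efron–Stein inequality, applied conditionally on $X_I$.

**Cases 2 and 3.** Suppose that the eigenvalues of $\nabla^2V$ lie in $[\alpha,\beta]$ and its diagonal entries in $[a,b]\subset[\alpha,\beta]$. We show that one can take
$$\tau=b/\alpha,\qquad C=(2+b/a)\kappa .$$
Case 2 follows with $a=b=1$, and case 3 with $a=\alpha$, $b=\beta$.

Part b) is the variance form of an inequality of Ascolani, Lavenant and Zanella (2024). We include a direct proof. Conditional laws obey the same Hessian bounds, so assume $I=\emptyset$.

For a smooth $\psi$ with compact support, let $\xi_j=\partial_jV\,\partial_j\psi-\partial_{jj}\psi$ and $\xi=\sum_j\xi_j$. Integration by parts gives $Q_j\xi_j=\xi_j$ and
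$$\langle\xi_i,\xi_j\rangle=E(\partial_{ij}\psi)^2+E(\partial_{ij}V\,\partial_i\psi\,\partial_j\psi).$$
Consequently
$$\sum_j\|\xi_j\|^2\le\sum_{i,j}E(\partial_{ij}\psi)^2+b\,E|\nabla\psi|^2\le\frac b\alpha\|\xi\|^2 ,$$
and so
$$\langle u,\xi\rangle=\sum_j\langle Q_ju,\xi_j\rangle\le\sqrt{(b/\alpha)\,\mathcal D_\emptyset(u)}\;\|\xi\| .$$
The functions $\xi$ are dense among the mean-zero functions of $L^2(P)$, a standard fact (see Cordero-Erausquin, Fradelizi and Maurey, 2004). This proves b).

For a), we may assume that $u$ is bounded and that $A$ is a nonempty proper subset. We use two facts from Brascamp and Lieb (1976):

- If $\nabla^2V\succeq\alpha\,\mathrm{Id}$, the density $e^{-V_A}$ of $X_A$ also has $\nabla^2V_A\succeq\alpha\,\mathrm{Id}$.
- A density $e^{-\phi}$ on the line with $\phi''\ge a$ satisfies $\mathrm{Var}(G)\le a^{-1}E(G')^2$.

Differentiation under the integral gives
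$$\nabla^2V_A=E_A\nabla^2_{AA}V-\mathrm{Cov}(\nabla_AV\mid X_A).$$
By the first fact, the last matrix is at most $(\beta-\alpha)\mathrm{Id}$. Therefore every $w\in L^2(P)$ satisfies
$$\sum_{j\in A}\mathrm{Cov}(w,\partial_jV\mid X_A)^2\le(\beta-\alpha)\,\mathrm{Var}(w\mid X_A).\tag{5}$$

Fix $j\in A\setminus I$. The function $u-Q_ju$ is bounded and does not depend on $x_j$. Hence $G_j=E_A(u-Q_ju)$ is differentiable in $x_j$, however irregular $u$ may be, and
$$\partial_jG_j=-\mathrm{Cov}(u-Q_ju,\ \partial_jV\mid X_A).$$
The second fact, applied to the law of $X_j$ given the other variables, yields $\|Q_jG_j\|\le a^{-1/2}\|\partial_jG_j\|$.

Put $r=(\beta-\alpha)/a$. Using $E_Au=E_AQ_ju+G_j$, and (5) with $w=Q_ju$, we obtain
$$\|Q_jE_Au\|\le(1+\sqrt r)\,\|Q_ju\|+a^{-1/2}\,\|\mathrm{Cov}(u,\partial_jV\mid X_A)\| .$$
For $j\notin A$ we have $Q_jE_Au=0$. Minkowski's inequality, (5) with $w=u$, and part b) for the set $A$ now give
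$$\mathcal D_I(E_Au)^{1/2}\le(1+\sqrt r)\Big(\sum_{j\in A\setminus I}\|Q_ju\|^2\Big)^{1/2}+\sqrt{r\tau}\,\Big(\sum_{j\notin A}\|Q_ju\|^2\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality, a) holds with the constant $(1+\sqrt r)^2+r\tau\le2\kappa+\kappa b/a$.

**Case 4.** Eldan, Koehler and Zeitouni (2022) prove that an Ising model whose interaction matrix has eigenvalues in $[0,\omega]$, with $\omega<1$ and any external field, satisfies $(1-\omega)\mathrm{Var}(u)\le\mathcal D_\emptyset(u)$. Adding a multiple of the identity to $J$ does not change $P$. Conditioning on $X_I$ changes the field and replaces $J$ by a principal submatrix. This gives b).

Since $J$ has zero diagonal, its operator norm is at most $1$. Its $2\times2$ principal submatrices show that $|J_{jk}|\le1/2$.

Let $\partial_jw$ now denote half the difference between the values of $w$ at $x_j=1$ and at $x_j=-1$. Put $g=E_Au$ and $\mu_j=\zeta_j+(Jx)_j$. Then
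$$Ng=\sum_{j\in A\setminus I}\partial_jg\,(x_j-\tanh\mu_j),\qquad\mathcal D_I(g)=\sum_{j\in A\setminus I}E\big[(\partial_jg)^2\,\mathrm{sech}^2\mu_j\big].$$
Let $c_j=\partial_jg\;\mathrm{sech}^2\mu_j$ for $j\in A\setminus I$, and $c_j=0$ otherwise. Then $E|c|^2\le\mathcal D_I(g)$.

For $k\notin A$, flipping $x_k$ affects $Ng$ only by shifting each $\mu_j$ by $-2J_{jk}x_k$. For $|s|\le1$, Taylor's formula gives
$$|\tanh(\mu+s)-\tanh\mu-s\,\mathrm{sech}^2\mu|\le e^2s^2\,\mathrm{sech}^2\mu .$$
Hence
$$|\partial_kNg|\le|(Jc)_k|+2e^2\sum_jJ_{jk}^2|c_j| .$$
The symmetric matrix $(J_{jk}^2)$ has row sums at most $1$, so its norm is at most $1$. Since $\|Q_kw\|\le\|\partial_kw\|$ and $1+2e^2<16$, we get $\mathcal D_A(Ng)\le256\,\mathcal D_I(g)$.

Finally, applying b) with the set $A$ to both $Ng$ and $u$,
$$\mathcal D_I(g)=\langle Ng,u\rangle-\langle Ng-E_ANg,\ u-E_Au\rangle\le(1+16\tau)\sqrt{\mathcal D_I(g)\,\mathcal D_I(u)} .$$
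This gives a) with $C=(17\tau)^2$. ∎

*Proof of Corollary 1*

We use Grünbaum's inequality: under a log-concave density, every closed half-space containing the mean has probability at least $1/e$ (Lovász and Vempala, 2007).

Let $I$ be a proper subset, and condition on $X_I$. Let $q$ be the conditional probability of a most likely group. If $E_IX$ belongs to that group, the conditional error of $f(E_IX)$ is $1-q$. Otherwise a hyperplane through the conditional mean leaves the section of that group on one side, so $q\le1-1/e$. The conditional error is then at most $1\le e(1-q)$.

Thus $1-h(I)\le e\,\ell^*(I)$, which is also trivially true for the full set. Now use (2), the bound $1.1e<3$, and $\ell^*(S)\le1-h(S)$. ∎

*Proof of Theorem 3*

Let $\ell^Z(I)=\|F-E(F\mid X_I,Z)\|^2\le1$. By Theorem 2, Assumption 1 holds conditionally on $Z$. The proofs of Lemma 1 and of (4) therefore apply to $\ell^Z$, with all expectations also conditioned on $Z$. Adding a second variable in a round can only decrease the supermartingale. As before, we may assume that all estimates have the stated accuracy, now at a cost of $\delta/2$.

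Let $S$ attain $\ell_d$, let $I$ be the current set, and put $\Delta=\max_{j\notin I}\Delta_j$. Let $H_S$ be the Hellinger distance between the conditional laws of $X_{S\setminus I}$ at $(X_I,Z)$ and at $(X_I,Z')$. We claim that
$$EH_S^2\le Cd\,\Delta .\tag{6}$$

In case a), this is the subadditivity of $H^2$ over products. In case b), the two laws are normal, with some mean difference $y$ and a common covariance $\Gamma$. If the inverse covariance of $W$ has eigenvalues in $[\alpha,\beta]$, with $\beta/\alpha=\kappa$, those of $\Gamma$ lie in $[1/\beta,1/\alpha]$. Hence $y'\Gamma^{-1}y\le\kappa\sum_jy_j^2/\Gamma_{jj}$, and
$$H_S^2=1-e^{-y'\Gamma^{-1}y/8}\le\kappa\sum_j\big(1-e^{-y_j^2/(8\Gamma_{jj})}\big).$$
The summands are the squared Hellinger distances for single variables, which proves (6).

Next put $g=E_{I\cup S}F-E_IF$ and $\bar g=E(g\mid X_I,Z)$, and write
$$v=\ell(I)-\ell(I\cup S)=\|g\|^2=\langle F,g\rangle,\qquad v^Z=\ell^Z(I)-\ell^Z(I\cup S).$$
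On the one hand,
$$\langle F,g-\bar g\rangle=\big\langle E(F\mid X_{I\cup S},Z)-E(F\mid X_I,Z),\ g-\bar g\big\rangle\le\sqrt{v^Zv}\le\frac{v^Z+v}2 .$$
On the other hand, $\bar g$ is the average over $Z'$ of the difference between the integrals of $E_{I\cup S}F$ under the two conditional laws above. That function takes values in a set of diameter $\sqrt2$, and total variation distance is at most $\sqrt2H_S$. So $\langle F,\bar g\rangle\le E|\bar g|\le2EH_S$. With (6), this gives
$$v\le v^Z+4\sqrt{Cd\,\Delta}.$$

In a round with $\ell(I)>\ell_d+\epsilon$ we have $v>\epsilon$. Thus either $v^Z\ge\epsilon/2$ or $\Delta\ge\epsilon^2/(64Cd)$.

A round of the first kind is deficient for $\ell^Z$, with $\rho=\epsilon/2$. By (4), there are fewer than $16C\epsilon^{-2}(2d+\log(2/\delta))$ such rounds, except with probability $\frac\delta2e^{-d}$.

A round of the second kind adds a variable with $\Delta_j\ge\epsilon^2/(128Cd)$. Given $X_I$, let $\pi_z$ be the law of $X_j$ given $Z=z$, and let $\bar\pi$ be its posterior average. The Hellinger distance is a Hilbert space distance, and $2H^2\le\mathrm{KL}$. Therefore
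$$\Delta_j\le2\,EH^2(\pi_Z,\bar\pi)\le E\,\mathrm{KL}(\pi_Z\,\|\,\bar\pi).$$
The last term is the increase in the mutual information between $Z$ and $X_I$ when $j$ is added to $I$. This information never exceeds $\Lambda$, so there are at most $128Cd\Lambda\epsilon^{-2}$ rounds of the second kind.

Each round adds at most two variables, and $\ell$ is monotone. Adding the two counts and taking a union bound over $d$ completes the proof. ∎

*Proof of Corollary 2*

Call a set closed if it contains all ancestors of its elements. The second variant produces only closed sets. For closed $I$, the vector $X_I$ is a function of $U_I$, and the conditional law of $X$ given $U_I$ depends only on $X_I$. The losses of $I$ are thus the same whether computed for $X$ or for $U$.

The closure $\bar S$ of an optimal set $S$ has at most $dD$ elements and no larger loss. Whenever the drawn index belongs to $\bar S\setminus I$, so does the added one. The proof of Theorem 1 therefore applies to $U$ and $\bar S$, with $C=\tau=1$. ∎

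*Proof of Theorem 4*

Take a large prime $q>p$. Let $X$ list the values at $1,\dots,p$ of a uniformly chosen polynomial of degree less than $k$ over $\mathbb F_q=\{0,\dots,q-1\}$. Any $k$ coordinates are independent and uniform. Two distinct points of the support agree in fewer than $k$ coordinates.

Choose $S$ uniformly among the sets of size $d$, and independently a uniformly random map $\psi:\mathbb F_q^d\to\{1,2\}$. Put $f(x)=\psi(x_S)$ on the support of $P$, and $f=1$ elsewhere. Then $\ell_d=0$.

There are $dq^{d-1}$ axis-parallel lines in $\mathbb F_q^d$. By Hoeffding's inequality, for large $q$, with probability at least $0.99$ both labels have frequency at least $0.49$ on each of them. Suppose this holds, that $\#I\le k-d$, and that $j\in S\setminus I$. Then $X_j$ is uniform given the other variables of $I\cup S$, so
$$\ell^*(I)\ge\ell^*\big((I\cup S)\setminus\{j\}\big)\ge0.49 .$$

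It remains to bound the probability that $S\subset I$. Consider a fictitious run in which distinct points of the support receive independent fair labels, and all other points receive label $1$. This run is independent of $S$. It can be coupled to coincide with the true run unless two distinct support points that it queries agree on $S$.

A fixed set of size at most $k$ contains $S$ with probability at most $(k/p)^d$. We apply this to the agreement sets and to the output of the fictitious run. In the true run, then,
$$P(S\subset I)\le\Big(\binom n2+1\Big)\Big(\frac kp\Big)^d\le n^2\Big(\frac kp\Big)^d\le\frac14 .$$
So $\ell^*(I)\ge0.49$ with probability at least $0.74$. By averaging, some fixed $(S,\psi)$ has the required property. ∎
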